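# Anchored estimation of coalescent branch lengths from genes of bounded length with gene-specific substitution processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Quartet-based summary methods read branch lengths in coalescent units from the frequencies of gene tree topologies. When genes are short, gene tree error distorts these frequencies, and adding genes does not remove the bias. We show that the lengths can still be estimated consistently from genes of a fixed length, even when every gene has its own unknown substitution process. We work under the multi-species coalescent, with the sites of each gene i.i.d. under a general Markov process. That process is independent of the gene tree, but may vary arbitrarily among genes and among species, with no molecular clock.

Given two outgroups as anchors and at least five ingroup species, explicit formulas recover the ingroup tree and all its internal branch lengths from 160 DNA sites per gene. If each side of the root has at least five species, 224 sites recover the whole rooted tree and its internal lengths without any outgroup. With two outgroups and bounded branch lengths and substitution parameters, polynomially many genes suffice. In contrast, for every fixed gene length, the distributions of all four-species subalignments fail to determine the lengths.

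## 1 Introduction

The internal branch lengths of a species tree, in coalescent units, say how much gene trees should disagree under the multi-species coalescent model [1]. For four species separated by a branch of length $x$, each discordant gene tree topology has probability $e^{-x}/3$. For five or more species, the distribution of unrooted gene tree topologies determines the rooted species tree and all its internal lengths [2]. Sayyari and Mirarab [3] showed that quartet lengths become an additive distance when two leaves, the *anchors*, are held fixed. Their construction is statistically consistent given a consistent estimator of quartet topologies and lengths. True gene trees supply such an estimator, and the resulting method is DISTIQUE.

Real gene trees are estimated from short alignments. The errors add discordance, so lengths computed from quartet frequencies come out too short [4, 5]. The same distortion is suggested in [3] as the reason DISTIQUE is sensitive to gene tree error. More genes are no remedy: for any bound on gene length, standard summary methods can converge even to the wrong topology [6]. This leaves a basic question. If genes stay short and each evolves in its own unknown way, do the data determine how much of the discordance is real?

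For the species tree *topology*, bounded gene length is known to suffice in several models. These include clock-like models [7, 8], models without a clock in which genes share their rates [9, 10], mixtures of reversible processes on ultrametric trees [11], and particular matrix families with rate variation [12]. Less is known about *lengths*. The identifiability results of [13, 14] assume a clock and a Jukes–Cantor process, and CASTLES [15] estimates lengths in substitution units from gene trees. We know of no published consistent estimator of coalescent lengths from bounded genes that allows gene-specific processes and no clock.

In this paper, we give such an estimator. Each gene has its own general Markov process, which is independent of its gene tree and may change along every branch of the species tree. This is a gene-level version of "no common mechanism" [16]; the sites within a gene are still i.i.d. With two outgroups and at least five ingroup species, 160 DNA sites per gene recover every internal ingroup length (Theorem 3). They therefore recover the distribution of *true* gene tree topologies on the ingroup, although no individual gene tree is estimated. We remove the outgroups when each side of the root has at least five species (Theorem 4), and we bound the number of genes when the parameters are bounded (Theorem 5).

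The obstacle is that any statistic of a short gene weights gene trees by unknown functions of the substitution process. For four species at a time, we prove that this obstacle cannot be overcome (Theorem 6). Our solution uses anchors to build statistics whose unknown weight is the same for every pair in a set of species. The weight then cancels in ratios. Those ratios give only relative lengths, and we obtain the absolute scale by varying the set of species, since the coalescence rate is quadratic in the number of lineages. Under a clock and reversibility, a much simpler statistic works, even with variation across sites (Theorem 7).

## 2 Theoretical results

We first give the model and the main estimator, then its extensions and limits.

### 2.1 Genes with their own substitution processes

**Definitions:** Let $S$ be a rooted binary species tree with $n$ leaves, positive branch lengths in coalescent units, and an infinite branch above the root. We regard branches as intervals of points, with the root at the top. One lineage is sampled per species, and each pair of lineages in the same branch coalesces at rate 1. The lineages of $a$ and $b$ coalesce at a point $y_{ab}$, which lies above their lowest common ancestor $\mathrm{lca}(a,b)$ in $S$.

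An *ingroup* is the set $I$ of leaves below a node $\rho$. Its *internal branches* are the non-terminal branches below $\rho$, and an *outgroup* is any leaf outside $I$. We write $S|A$ for the restriction of $S$ to a set of leaves $A$, and $ab|cd$ for an unrooted quartet topology.

**Substitution processes:** Fix an alphabet of size $\kappa\ge2$; for DNA, $\kappa=4$. A *process* $\Theta$ assigns to each point $y$ of $S$ a rate matrix $Q(y)$, measurable and locally bounded in $y$, and a strictly positive probability vector $\pi(y)$. We require $\pi(y')M(y',y)=\pi(y)$ whenever $y'$ is above $y$, where $M(y',y)$ is the transition matrix accumulated from $y'$ down to $y$. Neither stationarity nor reversibility is assumed. Put $\mu(y)=-\operatorname{tr}Q(y)$, and call $\Theta$ *regular* if $\mu>0$ everywhere.

**The model:** Genes are independent, and each is generated as follows.

1. Draw $\Theta$ from an arbitrary unknown distribution that gives positive probability to regular processes.
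2. Independently of $\Theta$, draw a gene tree from the multi-species coalescent.
3. Evolve $\ell$ independent sites. Each starts from $\pi$ at the root of the gene tree and follows $Q(y)$ as its lineage passes through $y$.

A parameter is *recoverable from $\ell$ sites* if some estimator converges to it almost surely as the number of genes grows, with $\ell$ fixed, for every distribution of $\Theta$. Recoverable parameters are in particular identifiable.

**Determinants:** Given $\Theta$ and the gene tree, let $\delta_{ab}$ be the determinant of the joint distribution matrix of the states of $a$ and $b$ at one site. The following facts come from the theory of log-det distances and Markov invariants [17, 18]. A proof is included in Appendix A.

**Lemma 1**

*(a) Each $\Theta$ determines positive functions $\theta,\omega$ on $S$ such that $\delta_{ab}=\theta(a)\theta(b)\,\omega(y_{ab})$ for every gene tree.*

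*(b) If the gene tree displays $ab|cd$, and $s$ is the integral of $\mu$ along the internal path of this quartet, then*
$$\delta_{ac}\delta_{bd}=\delta_{ad}\delta_{bc}\le e^{-s}\,\delta_{ab}\delta_{cd}.$$

*(c) Every polynomial of degree at most $D$ in the $\delta$'s has a bounded unbiased estimator that uses $D\kappa$ sites of the gene.*

### 2.2 Anchored statistics and branch lengths

**Anchored statistics:** Fix two anchors $u,v$. For other leaves $k,l$, define
$$[k,l]=\delta_{ku}\delta_{lv}-\delta_{kv}\delta_{lu},\qquad \|k\|^2=\delta_{ku}^2+\delta_{kv}^2 .$$
By Lemma 1(b), $[k,l]=0$ whenever the gene tree displays $kl|uv$. For a set $A$ of $m\ge3$ leaves other than the anchors, and a pair $\{i,j\}\subset A$, let
$$W_A(i,j)=\|i\|^2\,\|j\|^2\prod_{\substack{\{k,l\}\subset A\\ \{k,l\}\ne\{i,j\}}}[k,l]^2,\qquad w_A(i,j)=\mathbb E\,W_A(i,j).\tag{1}$$
The polynomial $W_A(i,j)$ has degree $2m(m-1)$ and involves only comparisons with the anchors.

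Let $N_A(y)$ be the number of leaves of $A$ below $y$. For $A$ inside an ingroup with root $\rho$, define
$$\psi_A(i,j)=\int_{\mathrm{lca}(i,j)}^{\rho}\exp\Big(\int_y^{\rho}\big(N_A(y')-1\big)\,dy'\Big)\,dy.\tag{2}$$
The integrals run upward along $S$, so $\psi_A$ depends only on the species tree.

**Theorem 2** *If $A\subseteq I$ has $m\ge3$ leaves and $u,v$ are outgroups, then there are constants $\alpha_A$ and $\beta_A>0$ such that*
$$w_A(i,j)=\alpha_A+\beta_A\,\psi_A(i,j)\qquad\text{for all }\{i,j\}\subset A.$$

*Proof.* Partition $A$ by ancestral lineage at $\rho$. Let $E_0$ be the event that all blocks are singletons, and $E_{ij}$ the event that $\{i,j\}$ is the only larger block. These events are independent of $\Theta$.

The anchors meet ingroup lineages only above $\rho$. By Lemma 1(a), $(\delta_{ku},\delta_{kv})=\theta(k)\,\xi_k$, where
$$\xi_k=\big(\theta(u)\omega(y_{ku}),\ \theta(v)\omega(y_{kv})\big)$$
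depends on $k$ only through its ancestral lineage at $\rho$. Two leaves in one block thus have $[k,l]=0$, and $W_A(i,j)$ vanishes outside $E_0\cup E_{ij}$.

The polynomial $W_A(i,j)$ is homogeneous of degree $2m-2$ in the vector $(\delta_{ku},\delta_{kv})$ of *every* $k\in A$. It therefore equals $\prod_{k\in A}\theta(k)^{2m-2}$ times the same polynomial evaluated at the $\xi_k$. The first factor does not depend on $\{i,j\}$ or on the gene tree. Given $\Theta$ and the partition, the vectors $\xi$ of the blocks are exchangeable, and their joint law depends on the partition only through the number of blocks. Hence
$$\Lambda_0=\mathbb E[W_A(i,j)\mid E_0]\quad\text{and}\quad\Lambda_1=\mathbb E[W_A(i,j)\mid E_{ij}]$$
do not depend on $\{i,j\}$, and $w_A(i,j)=\Lambda_0\Pr(E_0)+\Lambda_1\Pr(E_{ij})$.

To see that $\Lambda_1>0$, condition on $E_{ij}$. With positive probability $\Theta$ is regular, the $m-1$ ancestral lineages and both anchors reach the root branch without further coalescence, the $m-1$ lineages join that of $u$ one at a time, and $v$ joins last. Any $k,l$ in different blocks then display $uk|lv$ or $ul|kv$, so $[k,l]\ne0$ by Lemma 1(b).

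Finally, $\Pr(E_0)=\exp\big(-\int\binom{N_A}{2}\big)$, with the integral taken over all branches below $\rho$. On $E_{ij}$ there is a single coalescence, at a point $y$ between $\mathrm{lca}(i,j)$ and $\rho$. It lowers the total coalescence rate between $y$ and $\rho$ by $\binom{N_A}2-\binom{N_A-1}2=N_A-1$. Integrating over $y$ gives
$$\Pr(E_{ij})=\Pr(E_0)\,\psi_A(i,j).\tag{3}$$
Take $\alpha_A=\Lambda_0\Pr(E_0)$ and $\beta_A=\Lambda_1\Pr(E_0)$. □

Thus $-w_A$ plays the role of the double anchored distance of [3] on $A$: it decreases as the common ancestor of a pair moves away from the anchors. All dependence on substitution is confined to two constants. Outgroups have been used before to remove unequal rates, notably in the stochastic Farris transform [19]. Here the rates are never estimated, because they enter every pair through the same factor.

**Theorem 3** *Given an ingroup with at least five leaves and two outgroups, the rooted topology of the ingroup and all its internal branch lengths are recoverable from $40\kappa$ sites.*

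*Proof.* We use only sets with $m\le5$. By Lemma 1(c) and the strong law of large numbers, every $w_A(i,j)$ that we need is recoverable from $40\kappa$ sites. It remains to express the tree in terms of these numbers.

For $|A|=3$, the pair with the largest $w_A$ is the pair of sisters in $S|A$. These rooted triples determine the topology.

Next consider a branch of $S|A$ of length $x$ with $p\ge2$ leaves below it. By (2), $\psi_A$ at its lower end exceeds $\psi_A$ at its upper end by
$$K\,\frac{e^{(p-1)x}-1}{p-1},\qquad K=\exp\int_{\text{upper end}}^{\rho}(N_A-1).$$
In a ratio of two such differences of $w_A$, both $\alpha_A$ and $\beta_A$ cancel. For $A=\{a,b,c,d\}$, write $w=w_A$ and define $R(abcd)$ according to the shape of $S|A$:
$$(((a,b){:}x_1,c){:}x_2,d):\qquad R(abcd)=\frac{w(a,b)-w(a,c)}{w(a,c)-w(a,d)}=\frac{2(e^{x_1}-1)}{1-e^{-2x_2}},\tag{4}$$
$$((a,b){:}x_1,(c,d){:}x_2):\qquad R(abcd)=\frac{w(a,b)-w(a,c)}{w(c,d)-w(a,c)}=\frac{e^{x_1}-1}{e^{x_2}-1}.\tag{5}$$

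Fix an internal branch of the ingroup. Extend its two ends to a connected set of four internal nodes of the ingroup. Five children of these nodes lie outside the set; choose one leaf at or below each. The resulting five-leaf tree has three internal branches, all of them branches of $S$, and one is the given branch. There are three possible shapes.

*Shapes $((((1,2){:}x_1,3){:}x_2,4){:}x_3,5)$ and $(((1,2){:}x_1,3){:}x_2,(4,5){:}x_3)$.* In both cases, (4) or (5) gives
$$r:=\frac{R(1245)}{R(1345)}-1=\frac{e^{x_1+x_2}-1}{e^{x_2}-1}-1=\frac{e^{x_1}-1}{1-e^{-x_2}}.$$
Comparing this with (4) for $R(1234)$ yields
$$e^{-x_2}=\frac{2r}{R(1234)}-1,\qquad e^{x_1}=1+r\,(1-e^{-x_2}).\tag{6}$$
Then $R(1345)$ determines $x_3$.

*Shape $(((1,2){:}x_1,(3,4){:}x_3){:}x_2,5)$.* Taking $A$ to be all five leaves gives
$$R^*:=\frac{w_A(1,2)-w_A(1,3)}{w_A(1,3)-w_A(1,5)}=\frac{3(e^{x_1}-1)}{1-e^{-3x_2}}.$$
With $t=e^{-x_2}$, it follows that
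$$\frac{3R(1235)}{2R^*}=\frac{1-t^3}{1-t^2}=1+\frac{t^2}{1+t}.\tag{7}$$
The right side has positive derivative for $t>0$, so it determines $x_2$. Then $R(1235)$ determines $x_1$, and $R(1234)$ determines $x_3$.

In each case the lengths are smooth functions of the ratios near their true values, so substituting sample means gives a consistent estimator. □

> **Algorithm 1** Anchored estimation of the ingroup tree. Here $\hat w_A$ is the average, over genes, of the unbiased estimator of $W_A$.
>
> 1. For each triple $A\subseteq I$, declare the pair with the largest $\hat w_A$ to be sisters. Build the rooted tree displaying these triples, and fail if there is none.
> 2. For each internal branch, choose five leaves around it as in the proof of Theorem 3.
> 3. Compute the ratios from $\hat w$, and solve (4)–(7) for the length of the branch.

### 2.3 The root and the number of genes

Theorem 3 needs known outgroups, and it does not reach the two branches next to the root of $S$. Both restrictions can be removed when neither side of the root is small.

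**Theorem 4** *Among species trees with at least five leaves on each side of the root, the rooted topology and all internal branch lengths, including the two next to the root, are recoverable from $56\kappa$ sites. No outgroup needs to be specified.*

On these trees, genes of bounded length determine everything about $S$ that true gene tree topologies determine [2].

Distant anchors give a weak signal, much as long branches saturate the distances of [3]. Choosing anchors close to each branch avoids this problem.

**Theorem 5** *Fix $\kappa$ and positive constants $f,g,\eta,\mu_-,\mu_+$. Suppose all finite branches of $S$ have length at most $g$, and all internal ones have length at least $f$. Suppose also that, with probability at least $\eta$, the process $\Theta$ satisfies $\mu_-\le\mu(y)\le\mu_+$ and $\min_i\pi_i(y)\ge\eta$ for all $y$. Let an ingroup with at least five leaves and at least two outgroups be given.*

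*There is a constant $C$, depending only on the fixed constants, such that for $\epsilon,\gamma\in(0,1)$,*
$$n^{C}\epsilon^{-2}\ln(2/\gamma)$$
*genes of length $40\kappa$ suffice for the following. With probability at least $1-\gamma$, a polynomial-time algorithm returns the ingroup topology and estimates all its internal lengths to within $\epsilon$.*

Both proofs are in Appendix A. For Theorem 4, we pair each anchor with a leaf from the other side of the root, which lets the argument of Theorem 2 run at the root itself. For Theorem 5, we show that $\beta_A$ is at least inverse polynomial for nearby anchors. That proof also applies when the processes are fixed in advance rather than drawn at random, provided a fraction $\eta$ of them satisfy the bounds.

### 2.4 Why quartets are not enough without a clock

The framework of [3] starts from a consistent estimator of quartet lengths. In our model, no such estimator can work from the sequences of the quartet alone. Even all quartets together do not help.

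**Theorem 6** *Fix $\ell$, a species tree with $n\ge4$ leaves, and a branch of length $x_0$ directly above two sister leaves. There is an open interval around $x_0$ with the following property. For each $x$ in it, one can give the branch length $x$ and choose a distribution of $\Theta$ so that the law of every four-species subalignment of a gene does not depend on $x$. The distributions can be supported on finitely many Jukes–Cantor processes, each with a positive constant rate on every branch.*

The proof is in Appendix A. The theorem also rules out every estimator that is a continuous function of the empirical distributions of four-species subalignments. The statistics in Theorem 3 look at up to seven species at once.

The difficulty comes from the factors $\theta(k)$. Under a clock they disappear, and one can even let every *site* have its own process.

**Theorem 7** *Change the model so that each site has its own stationary process $Q(y)=\nu(y)Q_0$, with $Q_0$ irreducible and reversible and $\nu>0$. These processes are i.i.d. from a distribution that is drawn separately for each gene, independently of its gene tree. Suppose that, at every site, $\int_a^\rho\nu$ is the same for all ingroup leaves $a$.*

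*Let $u$ be an outgroup, and let $D_j=\mathbf 1\{a,u\text{ agree at site }j\}-\mathbf 1\{b,u\text{ agree at site }j\}$. Then for $a,b\in I$,*
$$-\ln\mathbb E[D_1D_2]=h(a,b)+c,$$
*where $h(a,b)$ is the distance from $\mathrm{lca}(a,b)$ to $\rho$ and $c$ does not depend on $a,b$. Hence the ingroup tree and its internal lengths are recoverable from two sites.*

*Proof.* Condition on the gene tree and on the gene's distribution of processes. Let $\xi_a$ be the probability that $a$ and $u$ agree at a site. For one process, this probability is $\operatorname{tr}(\operatorname{diag}(\pi)e^{dQ_0})$, where $d$ is the integral of $\nu$ along the gene tree path from $a$ to $u$. By the spectral decomposition of $Q_0$, it is strictly decreasing in $d$. The clock then makes $\xi_a$ a strictly decreasing function of the height of $y_{au}$, and this function is the same for all $a\in I$.

The two sites are conditionally independent, so $\mathbb E[D_1D_2]=\mathbb E(\xi_a-\xi_b)^2$. The square vanishes if $a$ and $b$ coalesce below $\rho$. They fail to do so with probability $e^{-h(a,b)}$. In that case the law of $(\xi_a,\xi_b)$ is the same for all pairs, and $\xi_a\ne\xi_b$ with positive probability. This proves the identity. The values $h(a,b)$, whose minimum is 0, determine the ingroup tree and its internal lengths. □

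## 3 Discussions and future work

We showed that, with enough species, discordance due to the coalescent can be separated exactly from the noise of short genes, without knowing or estimating any gene's substitution process. Anchors make this possible because they see an ingroup species only through its ancestral lineage, up to a scalar.

These are results about identifiability and convergence. The statistics have high degree, the exponent in Theorem 5 is large, and we have not tested them on data. A practical method would need much lower variance. Averaging over anchors and over assignments of sites to blocks preserves the identities and is a natural first step.

Several questions remain open. Statistics on four species are insufficient and statistics on seven suffice, but we do not know the threshold. The gene lengths $40\kappa$ and $56\kappa$ are not optimized. Without a clock, we assume that the sites of a gene are identically distributed, and it would be valuable to allow a bounded number of unknown rate classes in each gene. Throughout, we also assume that all genes share the same population sizes and do not recombine internally.

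## Appendices

## A Theorem proofs

**Proof of Lemma 1:** With $y=y_{ab}$, the joint matrix of $a$ and $b$ is $M(y,a)^{T}\operatorname{diag}(\pi(y))M(y,b)$. Therefore
$$\delta_{ab}=\det M(y,a)\,\det M(y,b)\prod_i\pi_i(y),\qquad \det M(y',y)=\exp\Big(-\int_y^{y'}\mu\Big).\tag{8}$$
Define $\theta$ by $\theta(\text{root})=1$ and $\theta(y)/\theta(y')=\det M(y',y)$ for $y'$ above $y$. Put $\omega=\theta^{-2}\prod_i\pi_i$. This gives (a).

Moving toward the leaves, $\dot\pi=\pi Q$. Hence, almost everywhere,
$$\frac{d}{dt}\ln\omega=2\mu+\sum_iQ_{ii}+\sum_{j\ne i}\frac{\pi_jQ_{ji}}{\pi_i}\ \ge\ \mu .$$
If the gene tree displays $ab|cd$, inspecting its possible rootings shows that $\delta_{ac}\delta_{bd}=\delta_{ad}\delta_{bc}$. It also shows that their ratio to $\delta_{ab}\delta_{cd}$ is the product of $\omega(\text{upper end})/\omega(\text{lower end})$ over the one or two vertical segments of the internal path. This gives (b).

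For (c), take a block of $\kappa$ sites. Let $\sigma_a$ be the sign of the word of $a$ in this block, read as a permutation of the alphabet, with $\sigma_a=0$ if a letter repeats. Expanding over pairs of permutations shows that $\sigma_a\sigma_b/\kappa!$ has conditional mean $\delta_{ab}$. Disjoint blocks are conditionally independent, so a monomial is estimated by using one block for each factor. □

Two of the proofs need the unrooted topology without outgroups. The usual exchangeability argument for quartets provides it.

**Lemma 8** *If $S$ displays $ab|cd$, then $\mathbb E[\delta_{ab}\delta_{cd}]>\mathbb E[\delta_{ac}\delta_{bd}]=\mathbb E[\delta_{ad}\delta_{bc}]$.*

*Proof.* Name the leaves so that $a,b$ are sisters in the rooted tree $S|\{a,b,c,d\}$, and $c$ descends from the parent $z$ of $\mathrm{lca}(a,b)$ in that tree. Let $E$ be the event that two of the four lineages coalesce below $z$.

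The three products share the factor $\theta(a)\theta(b)\theta(c)\theta(d)$. Outside $E$, the lineages of $a,b,c$ are exchangeable above $z$, so the three products have equal conditional means. On $E$, the gene tree displays $ab|cd$. Lemma 1(b) then gives the stated equality, and
$$\mathbb E[\delta_{ab}\delta_{cd}-\delta_{ac}\delta_{bd}]=\mathbb E\big[(\delta_{ab}\delta_{cd}-\delta_{ac}\delta_{bd})\mathbf 1_E\big].\tag{9}$$
On $E$, the integrand is nonnegative, and it is almost surely positive when $\Theta$ is regular. □

**Proof of Theorem 4:** Lemma 8 recovers the unrooted topology. Define
$$J(ab|cd)=(\delta_{ab}\delta_{cd}-\delta_{ac}\delta_{bd})(\delta_{ab}\delta_{cd}-\delta_{ad}\delta_{bc}).$$
By Lemma 1(b), $J(ab|cd)\ge0$, and it vanishes unless the gene tree displays $ab|cd$. If the gene tree does display $ab|cd$ and $\Theta$ is regular, it is almost surely positive. Call a pair of leaves *crossing* if they lie on opposite sides of the root of $S$.

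*Locating the root.* For an unrooted binary tree $\tau$ on five leaves, let $V_\tau$ be the product of $J$ over the five quartets of $\tau$. It has degree 20, contains $\theta(k)^8$ for each of the five leaves $k$, and vanishes unless the gene tree displays $\tau$.

Suppose the five leaves include both sides of the root. On the event that none of them coalesce below the root, exchangeability makes the contribution to $\mathbb EV_\tau$ the same for all $\tau$. A coalescence below the root creates a pair of sisters that is not crossing. So the remaining contribution is zero if both sister pairs of $\tau$ are crossing. Otherwise it is positive: with positive probability a non-crossing sister pair of $\tau$ coalesces below the root, no other pair does, and the gene tree displays $\tau$.

Take two distinct internal edges of the unrooted species tree. Choose leaves $1,2$ on the side of the first edge facing away from the second, leaves $4,5$ on the side of the second facing away from the first, and a leaf $3$ on neither of these sides. Let $\tau_1$ have sister pairs $\{1,3\},\{2,4\}$, and let $\tau_2$ have sister pairs $\{1,4\},\{3,5\}$. Then $\mathbb E[V_{\tau_1}-V_{\tau_2}]$ is negative if the root is on the first edge and positive if it is on the second. The edge containing the root is therefore the unique internal edge that wins all its comparisons.

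*Lengths within each side.* Apply Theorem 3 to each side, using two leaves from the other side as anchors.

*The branches next to the root.* Let $x$ be the length of the branch above one side. From that side choose five leaves $a,b,c,u,v$, with $a,b$ sisters in $S|\{a,b,c\}$. From the other side choose $d,u',v'$. Put $X=\{a,b,c,d\}$. With anchors $u,v$ in (1), define
$$W^*(i,j)=W_X(i,j)\prod_{k\in X}J(uu'|kv)\,J(vv'|ku).$$
This polynomial has degree $24+32=56$.

Partition the eight leaves by ancestral lineage at the root, and suppose $W^*(i,j)\ne0$. For each $k\in X$, the two quartets force the gene tree on $\{u,u',k,v,v'\}$ to have exactly the sister pairs $\{u,u'\}$ and $\{v,v'\}$. Both are crossing, so no two of these five leaves share a block. Hence all non-singleton blocks lie inside $X$. Two leaves $k,l$ in such a block have $[k,l]=0$, so the only possible non-singleton block is $\{i,j\}$.

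The proof of Theorem 2 now applies at the root. Every $k\in X$ contributes the same factor $\theta(k)^{10}$. No $\delta$ between two leaves of $X$ occurs, and the lineages entering the root branch are exchangeable. For positivity of $\Lambda_1$, use the history in which $u,u'$ join first, the lineages of $X$ join them one at a time, and then $v$ and $v'$ join in turn. With (3), we obtain
$$w^*(i,j):=\mathbb EW^*(i,j)=\alpha+\beta\,\psi(i,j),\qquad\beta>0.$$
Here $\psi$ is (2) with $\rho$ the root of $S$ and with all eight leaves counted. In particular $\psi(a,d)=0$.

Let $\psi'$ be the same integral stopped at the top node of the side containing $a,b,c$. It is known from the lengths already recovered. Five of the chosen leaves lie below the branch of length $x$, so $\psi=e^{4x}\psi'+(e^{4x}-1)/4$ for pairs in $\{a,b,c\}$. Therefore
$$\frac{w^*(a,c)-w^*(a,d)}{w^*(a,b)-w^*(a,c)}=\frac{\psi'(a,c)+(1-e^{-4x})/4}{\psi'(a,b)-\psi'(a,c)},$$
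which determines $x$ continuously. The other side is symmetric. All polynomials used have degree at most 56, so Lemma 1(c) completes the proof. □

**Proof of Theorem 5:** Constants below depend only on the fixed parameters, and $C$ may change from line to line. Call a gene *good* if its process satisfies the bounds. We use two facts. First, a rooted binary tree with at most $n$ leaves has a leaf within $\log_2n$ edges of its root. Second, by (8), a good gene has $\delta_{ab}\ge n^{-C}$ whenever $a,b$ are $O(\log n)$ edges apart in $S$ and coalesce within $O(\log n)$ units of $\mathrm{lca}(a,b)$.

*Topology.* For an internal edge of an unrooted binary tree, its *representative quartet* consists of the nearest leaf in each of the four surrounding subtrees, with ties broken by label. By [20], any set of correct quartet topologies that contains all representative quartets determines the tree, which can be computed from it in polynomial time by dyadic closure.

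Consider a representative quartet $ab|cd$, with $a,b$ below the branch $\mathsf e$ that it represents. If its edge passes through the root, let $\mathsf e$ be either half. The four leaves are $O(\log n)$ edges apart. With at least constant probability the gene is good, $a,b$ coalesce within the lowest $f/2$ units of $\mathsf e$, and $c,d$ coalesce within one unit of $\mathrm{lca}(c,d)$. On this event, Lemma 1(b) applies with $s\ge\mu_-f/2$. So the gap in (9) is at least $n^{-C}$.

Estimate the three means of Lemma 8 for every quartet. By Hoeffding's inequality, with probability at least $1-\gamma/2$ all errors are at most a computable number $\tau$ smaller than a quarter of this bound on the gap. Accept a quartet topology if its estimate exceeds both others by more than $2\tau$. Every accepted topology is then correct, and every representative quartet is accepted. This gives the unrooted tree, and the outgroups root the ingroup.

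*Lengths.* For each internal branch, choose four nodes as in Theorem 3, and let $\rho'$ be the highest. Below each of the five children, choose a nearest leaf. At least two leaves are not below $\rho'$, so the other end of the unrooted edge above $\rho'$ is an internal node. Take as anchors a nearest leaf from each of the two subtrees beyond that node. All seven leaves are $O(\log n)$ edges apart. We apply Theorem 2 with $\rho'$ in place of $\rho$.

Let $A$ consist of $m=4$ or $5$ of the five leaves, and let $z$ be the lowest common ancestor of $A\cup\{u,v\}$. The subtree spanned by these leaves has total length $O(\log n)$, so $\Pr(E_0)\ge n^{-C}$. Given $E_{ij}$, all of the following hold with probability at least $n^{-C}$:

- The gene is good, and no further coalescence occurs below $z$.
- The $m-1$ ancestral lineages join that of $u$, one in each of the intervals $[0,1],[2,3],\dots,[2m-4,2m-3]$ above $z$.
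- The lineage of $v$ joins them in $[2m-2,2m-1]$.

On this event every $\delta$ in (1) is at least $n^{-C}$. Lemma 1(b) with $s\ge\mu_-$ shows that every bracket in (1) has absolute value at least $n^{-C}$. Hence $\beta_A=\Lambda_1\Pr(E_0)\ge n^{-C}$.

Each numerator and denominator of the ratios $R$ and $R^*$ is at least $f\beta_A$. The estimators are bounded, so Hoeffding's inequality and a union bound give all $O(n)$ ratios to within a small constant multiple of $\epsilon$, with probability at least $1-\gamma/2$. The formulas of Theorem 3 are Lipschitz on a neighborhood of the compact set of ratios arising from $(x_1,x_2,x_3)\in[f,g]^3$. The claim follows. □

**Proof of Theorem 6:** Let $\mathsf e$ be the branch, and let $a,b$ be the sister leaves below it. Describe a Jukes–Cantor process by a positive vector $\mathbf s$. Its entries are the total amount of substitution on each finite branch, spread uniformly along the branch, and the rate on the root branch. Let $P_{x,\mathbf s}$ be the vector obtained by listing the laws of all four-species subalignments when $\mathsf e$ has length $x$. It is continuous for $x>0$ and $\mathbf s\ge0$. We first show that
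$$\mathcal V_x=\operatorname{span}\{P_{x,\mathbf s}:\mathbf s>0\}$$
does not depend on $x$.

A linear functional that vanishes on $\mathcal V_x$ is the mean of a statistic $\Phi$, which is a sum of functions of four sequences each. By continuity, $\mathbb E_{x,\mathbf s}\Phi=0$ for all $\mathbf s\ge0$. We must show that $\mathbb E_{x',\mathbf s}\Phi=0$ for every $x'>0$.

Write $\Phi=\sum_{|B|\le4}\Phi_B$, where $\Phi_B$ depends only on the sequences in $B$ and averages to zero when any one of them is replaced by a uniform sequence. Let the amounts on the terminal branches outside $B$ tend to infinity. This sends the mean of each $\Phi_{B'}$ with $B'\not\subseteq B$ to zero and leaves the other means unchanged. By induction on $|B|$, we get $\mathbb E_{x,\mathbf s}\Phi_B=0$ for every $B$ and $\mathbf s$.

If $B$ does not contain both $a$ and $b$, at most one of its lineages passes through $\mathsf e$. The mean of $\Phi_B$ then does not depend on the length of $\mathsf e$.

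Otherwise, regard $\Phi_B$ as a function of four leaves $a,b,c,d$. Let $\phi(\mathbf t,r)$ be its mean on the gene tree $ab|cd$ with terminal lengths $\mathbf t$ and internal length $r$, in substitution units. This function is real analytic. Setting all non-terminal entries of $\mathbf s$ to zero gives $\phi(\mathbf t,0)=0$, so $\Phi_B$ has mean zero on every star tree.

Now also allow an amount $s$ on $\mathsf e$. If $a,b$ do not coalesce in $\mathsf e$, the gene tree is a star in substitution units. Hence
$$\int_0^xe^{-y}\,\phi\Big(\mathbf t+\frac{sy}{x}(1,1,0,0),\ s\Big(1-\frac yx\Big)\Big)\,dy=0 .$$
Suppose $\phi\not\equiv0$. Write $\phi=r^q\tilde\phi$, with $\tilde\phi$ analytic and $\tilde\phi(\mathbf t,0)\ne0$ for some $\mathbf t>0$. Dividing by $s^q$ and letting $s\to0$ gives
$$\tilde\phi(\mathbf t,0)\int_0^xe^{-y}(1-y/x)^q\,dy=0,$$
a contradiction. So $\Phi_B$ has mean zero on every gene tree that displays $ab|cd$. Consequently, for all $x'$ and $\mathbf s$,
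$$\mathbb E_{x',\mathbf s}\Phi_B=e^{-x'}\,\mathbb E_{\mathbf s}\big[\Phi_B\mid a,b\text{ do not coalesce in }\mathsf e\big].$$
The conditional mean does not depend on $x'$. It is zero because the left side is zero at $x'=x$. Thus $\mathcal V_x$ is one space $\mathcal V$ for all $x>0$.

Choose positive vectors $\mathbf s_1,\dots,\mathbf s_D$ such that the $P_{x_0,\mathbf s_j}$ form a basis of $\mathcal V$, and let $P^*$ be the average of this basis. For $x$ near $x_0$, the vectors $P_{x,\mathbf s_j}$ still form a basis of $\mathcal V$. Therefore
$$P^*=\sum_jc_j(x)\,P_{x,\mathbf s_j},$$
where the $c_j$ are continuous and $c_j(x_0)=1/D$. The coefficients are positive near $x_0$. They sum to one, because each vector is a list of probability distributions. Drawing $\mathbf s_j$ with probability $c_j(x)$ gives the required distribution of $\Theta$. □
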